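# Optimal L2 Regularization in Continual Linear Regression with Arbitrary Covariances and Dependent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal fixed strength $\lambda^\star$ of L2 regularization in continual linear regression over $T$ tasks. The known law $\lambda^\star\asymp T/\ln T$ was proved for isotropic features and i.i.d. teachers, in a high-dimensional limit. We allow arbitrary, non-commuting task covariances, teachers correlated with them, Markovian or cyclic task orderings, and any sample size and dimension. One rule covers all these cases: $T/\lambda^\star$ is a time at which population gradient flow has squared gradient norm $(1+o(1))\sigma^2/T$, where $\sigma^2$ is the long-run variance of the task gradients. It follows that $\lambda^\star\ln T/T\to2\mu$, where $\mu$ is the bottom of the covariance spectrum excited by the target. The $T/\ln T$ law therefore holds if and only if $\mu>0$. When $\mu=0$, every power of $T$ strictly between $1/2$ and $1$ occurs, and we compute the leading constant. In the isotropic limit, we recover the known law and its next term.

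## 1 Introduction

A model trained on one task after another tends to lose what it learned earlier (McCloskey and Cohen, 1989). A cheap remedy is to penalize the squared distance to the previous parameters. This has a single hyperparameter, the strength $\lambda$. Tuning it by replaying a long task stream is usually impossible, so one wants to know how the best $\lambda$ depends on the number of tasks.

Karpel et al. (2026a) answered this question in a solvable linear model. Their feature matrices have i.i.d. entries of variance $v_x$, and the sample size and dimension grow with $n/d\to\alpha$. Their teachers are i.i.d. with mean $w^\star$ and covariance $\Sigma$, and the label noise has variance $v_z$. They proved that

$$\lambda^\star\sim\frac{2\alpha v_xT}{\ln\big(4\alpha v_x\|w^\star\|^2T/V\big)},\qquad V\triangleq v_z+v_x(1+\alpha)\operatorname{Tr}\Sigma. \tag{1}$$

Analogous laws have since been proved for early-stopped gradient descent (Karpel and Soudry, 2026) and logistic regression (Karpel et al., 2026b), again with isotropic features and independent tasks.

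These assumptions exclude covariate shift and any temporal structure in the stream. They also affect the answer. Karpel et al. (2026a) observed that (1) misses the empirical optimum on unwhitened data, and they left Markovian task sequences open. Their argument uses the fact that the expected resolvent is asymptotically a multiple of the identity. We use a different argument, which needs no random matrix theory.

**Summary of our contributions.**

1. We give a dimension-free expansion of the generalization loss and of its derivative, for general covariances and dependent tasks (Theorem 4).
2. We characterize the global optimum $\lambda^\star$ for every covariance spectrum (Theorem 5). This gives a necessary and sufficient condition for the $T/\ln T$ law, and sharp power laws when it fails (Corollary 6).
3. For well-conditioned streams, we prove that $\lambda^\star$ is unique and locate it to polynomially small relative error, uniformly in $n$ and $d$ (Theorem 7).
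4. We recover (1) as a special case and compute its correction term (Proposition 8).

## 2 Setting: Continual Linear Regression on a Stationary Task Stream

**Sequential updates.** Parameters lie in $\mathbb R^d$ or in $\ell^2$. In the second case we write $d=\infty$ and replace the normalizing factor $d$ by $1$ throughout. Task $t$ consists of a matrix $X_t$ with $n$ rows and labels $y_t\in\mathbb R^n$.

> **Scheme 1 (L2-regularized continual regression).** Fix $w_0$ and $\lambda>0$. For $t=1,\dots,T$, set
> $$w_t=\arg\min_w\big\{\|X_tw-y_t\|^2+\lambda d\,\|w-w_{t-1}\|^2\big\}.$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$.

### 2.1 Statistical Setup: General Covariances and Dependent Teachers

**Data model.** Let $A_t=X_t^\top X_t/d$. The *environment* is a stationary sequence $(X_t,H_t,\bar w_t)_{t\ge0}$ with $\mathbb E[A_t\mid H_t,\bar w_t]=H_t$. Thus $H_t$ is $n/d$ times the feature second-moment matrix of task $t$, and $\bar w_t$ is its base teacher. The labels are

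$$y_t=X_tw_t^\star+z_t,\qquad w_t^\star=\bar w_t+\xi_t .$$

Here $(\xi_t)$ and $(z_t)$ are centered i.i.d. sequences with covariances $\Sigma$ and $v_zI$. They are independent of each other and of the environment. The model behind (1) has $H_t=\alpha v_xI$ and constant $\bar w_t$.

**Metrics of interest.** We measure squared prediction error on fresh samples, with the label noise removed.

**Definition 1 (Task Loss).** The loss of task $t$ is $\mathcal L_t(w)=(w-w_t^\star)^\top H_t(w-w_t^\star)$. The population loss is $\mathcal L=\mathbb E\mathcal L_t$.

Let $H=\mathbb EH_t$. Directions in $\ker H$ affect neither the updates nor the loss, so we take $H$ to be injective. We assume that $\mathcal L$ has a minimizer $w^\star$, which is automatic when $d<\infty$. Put $e_t=w_t-w^\star$.

**Definition 2 (Excess Generalization Loss).** Let $G_T=\frac1T\sum_{t=1}^T\mathcal L_t(w_T)$. For Scheme 1 with $\lambda=T/s$, define

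$$\mathcal E_T(s)=\mathbb E[G_T]-\mathcal L(w^\star).$$

An *optimal strength* $\lambda^\star=T/s^\star$ is a minimizer of $\mathbb E[G_T]$ over all $\lambda>0$.

When $H_t=\alpha v_xI$, our $G_T$ is $\alpha v_x$ times the loss of Karpel et al. (2026a), so the optimal strengths coincide.

**Dependence and moments.** Write $H_t=H^{1/2}R_tH^{1/2}$ with $R_t$ bounded, which is always possible when $d<\infty$. Then $\mathbb ER_t=I$. Define the centered vectors

$$g_t=X_t^\top(y_t-X_tw^\star)/d,\qquad p_t=R_tH^{1/2}(w_t^\star-w^\star).$$

Let $\bar R$ and $\bar p$ be the averages of $R_t$ and $p_t$ over $t=1,\dots,T$. Our dependence condition is the martingale decomposition of Gordin (1969).

**Assumption 1 (Weak Dependence).** The tasks are adapted to a filtration $(\mathcal F_t)$, and

$$A_t-H=D_t+U_{t-1}-U_t,\qquad g_t=m_t+u_{t-1}-u_t,\qquad p_t=\tilde m_t+\tilde u_{t-1}-\tilde u_t .$$

Here $D_t,m_t,\tilde m_t$ are martingale differences, $U_t,u_t,\tilde u_t$ are adapted, and $U_t$ is symmetric. All are jointly stationary with the tasks.

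**Assumption 2 (Moments).** For some $K\ge1$:

- (i) Almost surely, $\|U_t\|\le K$, $\ \mathbb E[\|A_t\|^8\mid\mathcal F_{t-1}]\le K^8$, and $\mathbb E[D_t^2\mid\mathcal F_{t-1}]\preceq KH$.
- (ii) Each of $\|e_0\|$, $\|g_t\|_8$, $\|u_t\|_4$, $\|p_t\|_2$, $\|\tilde u_t\|_2$, $\|\mathcal L_t(w^\star)\|_2$ is at most $K$.
- (iii) $\|\bar R-I\|_4\le K/\sqrt T$ for every $T$.

The noise level of the stream is the long-run gradient variance

$$\sigma^2\triangleq\mathbb E\|m_1\|^2=\lim_{T\to\infty}\tfrac1T\,\mathbb E\big\|\textstyle\sum_{t=1}^Tg_t\big\|^2 .$$

**Proposition 3 (Covered Streams).** Assumptions 1 and 2 hold in each of the following cases.

- **(a) Independent tasks.** The environment is i.i.d., $d<\infty$, and $A_t,\bar w_t,\xi_t,z_t$ have finite 16th moments.
- **(b) Markovian or cyclic domains.** A stationary irreducible Markov chain $(\theta_t)$ on a finite set, possibly periodic, determines $H_t$, $\bar w_t$ and the law of $X_t$. The $X_t$ are independent given the chain, $H_t=\mathbb E[A_t\mid\theta_t]$, and $A_t,\xi_t,z_t$ have finite 8th moments. If $d=\infty$, we also require $\mathbb E[A_t^2\mid\theta_t]\preceq K_0H_t$ for some $K_0$, as holds for bounded or Gaussian features.
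- **(c) Drifting teachers.** Here $d<\infty$, all rows are i.i.d. $\mathcal N(0,\Sigma_x)$, and $\xi_t,z_t$ are Gaussian. Independently, $\bar w_t-w^\star$ is a centered stationary Gaussian AR(1) process with coefficient $\varrho\in(-1,1)$ and covariance $\Sigma'$.

In case (c), $K$ depends only on upper bounds for $n/d$, $\|\Sigma_x\|$, $\operatorname{Tr}(\Sigma+\Sigma')$, $v_z$, $\|e_0\|$ and $1/(1-\varrho)$. Moreover,

$$\sigma^2=\frac{v_z\operatorname{Tr}H}{d}+\frac{\operatorname{Tr}\big[(H^2+H\operatorname{Tr}H)(\Sigma+\Sigma')\big]}{n}+\operatorname{Tr}\Big[H^2\Big(\Sigma+\frac{1+\varrho}{1-\varrho}\Sigma'\Big)\Big].$$

The proof is in Appendix D. In (a) and (b), the $H_t$ need not commute or have full rank.

## 3 Generalization Analysis and Scaling Laws for the Optimal Strength

Assumptions 1 and 2 are in force from now on. Let $w(s)=w^\star+e^{-sH}e_0$ be the gradient flow of $\mathcal L/2$ started at $w_0$. Define

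$$B(s)=e_0^\top He^{-2sH}e_0=\mathcal L(w(s))-\mathcal L(w^\star),\qquad \psi(s)=\|He^{-sH}e_0\|^2=\tfrac14\|\nabla\mathcal L(w(s))\|^2 ,$$

so that $B'=-2\psi$. Errors will be measured by

$$\varepsilon(s)=\sqrt{\ln(2+s)/s}+\|e^{-sH/2}e_0\|+\|e^{-sH}m_1\|_2 .$$

Since $H$ is injective, $\varepsilon(s)$ decreases to $0$ by dominated convergence.

**Theorem 4 (Generalization on General Streams).** There are $c_0,C>0$, depending only on $K$, such that for $2\le s\le c_0\sqrt T/2$,

$$\Big|\mathcal E_T(s)-B(s)-\frac{\sigma^2s}{2T}\Big|+s\,\Big|\mathcal E_T'(s)+2\psi(s)-\frac{\sigma^2}{2T}\Big|\le C\,\frac sT\Big(\varepsilon(s/2)+\frac s{\sqrt T}\Big).$$

**Reading the expansion.** The excess loss has two leading terms.

- **Unlearned signal.** The term $B(T/\lambda)$ is the excess loss left by gradient flow at time $T/\lambda$.
- **Noise floor.** The term $\sigma^2/(2\lambda)$ collects label noise, teacher variation, covariate shift and task ordering.

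**Proof sketch.** We correct the iterate by a term of order $1/\lambda$. This turns Scheme 1 into gradient flow driven by two martingales and a small remainder. To locate the minimizer, we also need the derivative of the error. The update matrix $(I+A_t/\lambda)^{-1}$ remains a contraction for complex $\lambda$ in the right half-plane. We therefore bound the error for complex $\lambda$ and apply Cauchy's estimate. The full proof is in Appendix A.

### 3.1 Optimal Scaling of the Regularization Strength

Call the problem *non-degenerate* if $w_0\ne w^\star$ and $v_z+\operatorname{Tr}\Sigma>0$. These are also the conditions for (1), and they imply $\sigma>0$ (Appendix B). For large $T$, let $s_T$ be the unique solution of

$$\psi(s_T)=\sigma^2/(4T).$$

**Theorem 5 (Optimal Regularization for Every Spectrum).** In a non-degenerate problem, an optimal strength exists for all large $T$. Every choice of optimal strengths satisfies

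$$\big\|\nabla\mathcal L\big(w(T/\lambda^\star)\big)\big\|^2=(1+o(1))\,\frac{\sigma^2}{T}.$$

Moreover, $\lambda^\star/\sqrt T\to\infty$ and $\min_s\mathcal E_T(s)\sim B(s_T)+\sigma^2s_T/(2T)$.

Since $\operatorname{Tr}H\le nK$, the operator $H$ has an orthonormal eigenbasis, with eigenvalues $h_i>0$. Let $\omega_i$ be the squared $i$-th coordinate of $e_0$ in this basis, and put

$$\mu=\inf\{h_i:\omega_i>0\}.$$

**Corollary 6 (When the $T/\ln T$ Law Holds).** In a non-degenerate problem,

$$\lim_{T\to\infty}\frac{\lambda^\star\ln T}{T}=2\mu .$$

In particular, $\lambda^\star\asymp T/\ln T$ if and only if $\mu>0$.

**(a)** Suppose $\mu>0$, as is always the case when $d<\infty$. With $\omega=\sum_{h_i=\mu}\omega_i$,

$$\lambda^\star=\frac{2\mu T}{\ln(4\mu^2\omega T/\sigma^2)+o(1)},\qquad \min_s\mathcal E_T(s)\sim\frac{\sigma^2\ln T}{4\mu T}.$$

**(b)** Suppose $\sum_{h_i\le x}\omega_i\sim C_0x^\beta$ as $x\downarrow0$, with $C_0,\beta>0$. Then

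$$\lambda^\star\sim2\left(\frac{\sigma^2}{4C_0\beta\,\Gamma(\beta+2)}\right)^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}} .$$

**Interpretation.** The factor $\alpha v_x$ in (1) generalizes to the smallest excited eigenvalue, which can be far below the average eigenvalue. If the target excites arbitrarily weak directions, the order of growth changes. Gaussian features with $h_i=i^{-2}$ and $\omega_i=i^{-1-2\beta}$ realize every $\beta>0$, and hence every exponent in $(1/2,1)$.

Theorem 5 concerns a fixed task distribution. The next result also lets $n$ and $d$ grow with $T$, at any rate.

**Theorem 7 (Uniformity in the Dimension).** Consider a non-degenerate problem with $H\succeq hI$ for some $h>0$. There are $C_1,c_1,T_0>0$ such that, for $T\ge T_0$, the optimal strength is unique and

$$\Big|\frac{\lambda^\star}{T/s_T}-1\Big|\le C_1s_Te^{-hs_T}\le T^{-c_1}.$$

These constants depend only on $K$ and on positive lower bounds for $h$, $\|e_0\|$ and $v_z+\operatorname{Tr}\Sigma$.

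### 3.2 Special Cases: The Isotropic Limit and Weighted Penalties

The limiting loss of Karpel et al. (2026a) is exactly the loss of a one-dimensional instance of our model, with a bounded feature whose square has a Marchenko–Pastur law. Our results therefore apply to their limit under their own, weaker, moment conditions.

**Proposition 8 (The Next Term in the Isotropic Law).** Consider the limit of Karpel et al. (2026a) with i.i.d. teachers, $w_0=0\ne w^\star$ and $V>0$. Put $\mu=\alpha v_x$. For large $T$, the optimal strength is unique, and

$$\frac{2\mu T}{\lambda^\star}=\ln\frac{4\mu\|w^\star\|^2T}{V}+\frac{2\operatorname{Tr}\Sigma}{\|w^\star\|}\sqrt{\frac{\mu}{VT}}+O\Big(\frac{\ln^2T}{T}\Big).$$

Their theorem bounds the relative error of (1) by $O(T^{-1/2})$. By Proposition 8, this error is $\Theta(T^{-1/2}/\ln T)$ for multiple teachers and $O(\ln T/T)$ for a single teacher.

Since the covariance is arbitrary, a change of variables also handles non-isotropic penalties.

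**Corollary 9 (Weighted Regularization).** Consider a non-degenerate problem with $d<\infty$. Replace the penalty by $\lambda d\,(w-w_{t-1})^\top W(w-w_{t-1})$ for a fixed $W\succ0$. Let $\Xi=\mathbb E[m_1m_1^\top]$, and let $\mu_W$ be the least eigenvalue of $W^{-1/2}HW^{-1/2}$. For almost every $w_0$,

$$\lim_{T\to\infty}\frac{4T}{\ln T}\min_s\mathcal E_T(s)=\frac{\operatorname{Tr}(W^{-1}\Xi)}{\mu_W}\ge\operatorname{Tr}(H^{-1}\Xi).$$

Equality holds for $W\propto H$.

The results of Sections 3.1 and 3.2 are proved in Appendix C.

> **Take-Home Message.** On a stationary stream, the best strength is the number of tasks divided by a gradient-flow stopping time. In finite dimension, its leading term is $2\mu T/\ln T$, whatever the task ordering and noise level.

## 4 Related Work and Discussion

| Paper | Features | Tasks | Result |
|---|---|---|---|
| Zhao et al. (2025) | Commuting covariances, $n,d\to\infty$ | Independent, one teacher | Risk at fixed $T$ |
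| Karpel et al. (2026a) | Isotropic, $n,d\to\infty$ | i.i.d. teachers | Law (1) |
| Karpel and Soudry (2026) | Isotropic, $n,d\to\infty$ | i.i.d. teachers | Analogue for gradient descent |
| Karpel et al. (2026b) | Isotropic Gaussian, $n,d\to\infty$ | Independent, one teacher | Analogue for logistic loss |
| **This paper** | Any covariances, any $n$ and $d$ | Weakly dependent, multiple teachers | Optimum for every spectrum |

**Optimal regularization.** The question, the loss and the first sharp answer are due to Karpel et al. (2026a). For the gradient descent analogue, Karpel and Soudry (2026) obtain relative accuracy $\epsilon$ from a horizon of order $1/(\epsilon\ln(1/\epsilon))^2$. This agrees with the order of the correction in Proposition 8. They also study diagonal penalties under isotropic features. For sinusoidal teachers, they find numerically an optimum that does not scale with $T$. Their loss there counts only teachers in the same phase as the last task, so it is a different objective from ours.

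**Connections to stochastic approximation.** Scheme 1 is a stochastic proximal method with step size $1/\lambda$. Correcting the iterate through a Poisson equation is a classical device (Benveniste et al., 1990), as is expanding around the averaged recursion (Aguech et al., 2000). We use both. The role of the long-run noise covariance in stationary fluctuations is also well known (see Wang et al., 2026). Our problem needs two further ingredients: an expansion with derivative control that requires no spectral gap, and lower bounds that exclude all other strengths.

**Power-law spectra.** Li et al. (2025) and Bordelon and Mori (2026) derive scaling laws for SGD with a tuned constant step size, on independent samples with power-law spectra. The exponent in Corollary 6(b) matches that literature, and our variable $s$ is the "intrinsic time" of Li et al. We do not claim the exponent as new. Our contribution there is the exact constant for the global minimizer of the discrete continual scheme under dependence, derived from a rule that assumes no power law.

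**Task ordering.** In Proposition 3(b), $\sigma^2$ is the sum of a within-domain part and a nonnegative ordering part (Appendix D). The ordering part vanishes for a cyclic order. Hence, among Markov orderings that visit all domains equally often, a cycle with a random starting point is asymptotically best. When $\mu>0$, the ordering changes the optimal loss at first order, but changes $\lambda^\star$ only inside the logarithm.

**Future directions.** Our results assume stationarity, a target of finite norm and a fixed strength. They do not cover streams with neither label noise nor teacher noise. The paper is theoretical, and we have not tested whether Theorem 5 accounts for the mismatch reported on unwhitened data. The rule in Theorem 5 makes sense for non-quadratic losses, and we leave its validity there open.

## Appendix A. Proving the Generalization Expansion (Theorem 4)

In Appendices A–C, $C$ depends only on $K$ and may change from line to line. Note that $\|H\|\le K$, $\|m_t\|_4\le3K$, $\|\tilde m_t\|_2\le3K$ and $\|\bar p\|_2\le C/\sqrt T$.

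Hilbert-valued martingale differences $Y_j$ are orthogonal in $L^2$. By the square-function inequality (Burkholder, 1988) and Minkowski's inequality, they also satisfy

$$\big\|\textstyle\sum_jY_j\big\|_4\le3\big(\sum_j\|Y_j\|_4^2\big)^{1/2}. \tag{2}$$

Put $\eta=s/T=1/\lambda$ and $P_t=(I+\eta A_t)^{-1}$. The normal equations of Scheme 1 give

$$e_t=P_t(e_{t-1}+\eta g_t). \tag{3}$$

Expanding each $\mathcal L_t$ around $w^\star$ gives

$$G_T-\frac1T\sum_{t=1}^T\mathcal L_t(w^\star)=e_T^\top H^{1/2}\bar RH^{1/2}e_T-2e_T^\top H^{1/2}\bar p. \tag{4}$$

For complex $s$ with $\operatorname{Re}s>0$, define $e_t$ by (3), and define $\mathcal E_T(s)$ as the expectation of the right side of (4). Transposes are not conjugated, while norms are Hermitian.

Since $A_t\succeq0$, we have $\|P_t\|\le1$. Hence $\|e_t\|\le\|e_0\|+|\eta|\sum_{j\le t}\|g_j\|\in L^4$. The right side of (4) is thus holomorphic in $s$ and locally dominated by an integrable variable, so $\mathcal E_T$ is holomorphic.

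For the rest of this appendix, assume $|s|\le2\operatorname{Re}s$ and write

$$\tau=\operatorname{Re}s,\qquad\gamma=\tau/T,\qquad\delta=\tau/\sqrt T,\qquad Q=e^{-\eta H}.$$

Then $|\eta|\le2\gamma$, $\ \gamma=\delta/\sqrt T\le\delta$, and $\gamma\tau=\delta^2$.

**Lemma A.1.** There is $c_0=c_0(K)\in(0,1]$ such that the following holds when $\delta\le c_0$. For $t\le T$,

$$e_t=Q^te_0+f_t,\qquad f_t=M_t+N_t+\rho_t,$$

where

$$M_t=\eta\sum_{j=1}^tQ^{t-j}m_j,\qquad N_t=-\eta\sum_{j=1}^tQ^{t-j}D_je_{j-1},\qquad \rho_t=\eta(Q^tq_0-q_t)+\eta^2\sum_{j=1}^tQ^{t-j}r_j .$$

Here $\|e_t\|_4,\|q_t\|_4,\|r_t\|_4\le C$. Moreover, $\|\rho_t\|_4\le C\gamma(1+\tau)$ and $\|f_t\|_4\le C\delta$.

*Proof.* By (3),

$$e_t-e_{t-1}=\eta(g_t-A_te_{t-1})-\eta A_t(e_t-e_{t-1})=\eta P_t(g_t-A_te_{t-1}).$$

Set $q_t=u_t-U_te_t$ and $\hat e_t=e_t+\eta q_t$. The first equality and Assumption 1 give

$$\hat e_t-\hat e_{t-1}=\eta m_t-\eta(H+D_t)e_{t-1}-\eta(A_t+U_t)(e_t-e_{t-1}).$$

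Therefore $\hat e_t=Q\hat e_{t-1}+\eta m_t-\eta D_te_{t-1}+\eta^2r_t$, where

$$r_t=\eta^{-2}(I-\eta H-Q)\hat e_{t-1}+Hq_{t-1}-(A_t+U_t)P_t(g_t-A_te_{t-1}).$$

Unrolling this recursion proves the decomposition.

Let $K_T=\max_{t\le T}\|e_t\|_4$, which is finite. Then $\|q_t\|_4\le C(1+K_T)$. We claim the same bound for $\|r_t\|_4$. For its first term, use

$$|e^{-x}-1+x|\le|x|^2/2\qquad(\operatorname{Re}x\ge0). \tag{5}$$

For its last term, use $\|P_t\|\le1$, Hölder's inequality on the part with $g_t$, and the conditional eighth moment of $A_t$ on the part with $e_{t-1}$.

It follows that $\|\rho_t\|_4\le C\gamma(1+\tau)(1+K_T)$, and $\gamma(1+\tau)\le2\delta$. Since $\|Q\|\le1$, inequality (2) gives $\|M_t\|_4\le C\delta$ and $\|N_t\|_4\le C\delta K_T$. Hence $K_T\le K+C\delta(1+K_T)$. For small enough $c_0$ this forces $K_T\le C$, and all the bounds follow. ∎

Next we bound these terms after multiplication by $H^{1/2}$. Define

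$$\kappa(x)=\|He^{-2xH}\|\le\frac C{1+x},\qquad\chi=\gamma\sum_{k=0}^{T-1}\kappa(\gamma k)\,\kappa\big(\gamma(T-1-k)\big),\qquad L=\ln(2+\tau).$$

**Lemma A.2.** If $\tau\ge1$ and $\delta\le c_0$, then

$$\|H^{1/2}M_T\|_2\le C\sqrt\gamma,\qquad\|H^{1/2}(N_T+\rho_T)\|_2\le C\sqrt\gamma\,(\sqrt\chi+\delta),\qquad\chi\le CL/\tau .$$

If $H\succeq hI$, then also $\chi\le C\tau e^{-2h\tau}$.

*Proof.* We have $\|H^{1/2}Q^k\|^2=\kappa(\gamma k)$. Comparison with integrals gives $\gamma\sum_{k<T}\kappa(\gamma k)\le CL$ and $\gamma\sum_{k<T}\sqrt{\kappa(\gamma k)}\le C\sqrt\tau$. For $x>0$ we also have

$$\sum_{k\ge0}e^{-2\gamma kx}\le1+\frac1{2\gamma x}. \tag{6}$$

By orthogonality, stationarity and (6), for every $t\le T$,

$$\|H^{1/2}M_t\|_2^2=|\eta|^2\,\mathbb E\Big[m_1^\top\sum_{k<t}He^{-2\gamma kH}m_1\Big]\le C\gamma .$$

The triangle inequality gives $\|H^{1/2}\rho_t\|_2\le C\gamma\sqrt\tau=C\sqrt\gamma\,\delta$. Orthogonality and $\mathbb E[D_j^2\mid\mathcal F_{j-1}]\preceq KH$ give

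$$\|H^{1/2}N_t\|_2^2\le C\gamma^2\sum_{j=1}^t\kappa(\gamma(t-j))\,\|H^{1/2}e_{j-1}\|_2^2. \tag{7}$$

By Lemma A.1, the right side is at most $C\gamma L$. Adding the four parts of $e_t$, we get

$$\|H^{1/2}e_t\|_2^2\le C\big(\kappa(\gamma t)+\gamma L\big).$$

Substituting this back into (7) yields $\|H^{1/2}N_T\|_2^2\le C\gamma(\chi+\gamma L^2)$. Finally, $\gamma L^2\le C\gamma\tau=C\delta^2$.

To bound $\chi$, apply the identity

$$\frac1{(1+x)(1+y)}=\frac1{2+x+y}\Big(\frac1{1+x}+\frac1{1+y}\Big)$$

with $x+y=\tau-\gamma$. If $H\succeq hI$, use $\kappa(x)\le Ke^{-2hx}$ instead. ∎

Correlation between $w_T$ and the teachers appearing in $G_T$ is captured by the entire function

$$J(s)=\int_0^s\mathbb E\big[\tilde m_1^\top H^{1/2}e^{-xH}m_1\big]\,dx .$$

**Lemma A.3.** Define $\mathcal R(s)=\mathcal E_T(s)-B(s)-\sigma^2s/(2T)+2J(s)/T$. If $\tau\ge1$ and $\delta\le c_0$, then

$$|\mathcal R(s)|\le C\gamma\,(\varepsilon(\tau)+\delta).$$

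If $H\succeq hI$, then also $|\mathcal R(s)|\le C\gamma\,(\tau e^{-h\tau}+\delta)$.

*Proof.* By (4),

$$\mathcal E_T(s)=\underbrace{\mathbb E[e_T^\top He_T]}_{\text{term 1}}+\underbrace{\mathbb E[e_T^\top H^{1/2}(\bar R-I)H^{1/2}e_T]}_{\text{term 2}}-2\underbrace{\mathbb E[e_T^\top H^{1/2}\bar p]}_{\text{term 3}} .$$

*Term 1.* The deterministic part $Q^Te_0=e^{-sH}e_0$ contributes $B(s)$. Since $M_T$ and $N_T$ are centered, its cross term with $f_T$ has modulus at most

$$2\|HQ^Te_0\|\,\|\rho_T\|_2\le C\gamma\tau\sqrt{\psi(\tau)} .$$

By Lemma A.2 and $\chi\le C$,

$$\mathbb E[f_T^\top Hf_T]=\mathbb E[M_T^\top HM_T]+O\big(\gamma(\sqrt\chi+\delta)\big).$$

Next,

$$2\eta H\sum_{k<T}Q^{2k}=I-Q^{2T}+(Q^2-I+2\eta H)\sum_{k<T}Q^{2k}.$$

By (5) and (6), the last operator has norm at most $C\gamma$. Hence

$$\mathbb E[M_T^\top HM_T]=\eta^2\sum_{k<T}\mathbb E[m_1^\top HQ^{2k}m_1]=\frac{\eta\sigma^2}2+O\big(\gamma\|e^{-\tau H}m_1\|_2+\gamma^2\big).$$

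*Term 2.* The deterministic part vanishes because $\mathbb E\bar R=I$. The rest has modulus at most

$$C\|\bar R-I\|_2\big(\sqrt{B(\tau)}\,\|f_T\|_2+\|f_T\|_4^2\big)\le C\gamma\big(\sqrt{B(\tau)}+\delta\big).$$

*Term 3.* The deterministic part vanishes because $\mathbb E\bar p=0$. Since $\|\bar p\|_2\le C/\sqrt T\le C\sqrt\gamma$, the part $N_T+\rho_T$ contributes $O(\gamma(\sqrt\chi+\delta))$.

For the part $M_T$, write $\bar p=\frac1T\sum_j\tilde m_j+\frac1T(\tilde u_0-\tilde u_T)$. The boundary term contributes $O(\delta/T)=O(\gamma\delta)$. By orthogonality, the sum contributes

$$\frac\eta T\sum_{k<T}J'(k\eta)=\frac{J(s)}T+O(\gamma^2),$$

because $|J''|\le C$ on the closed right half-plane.

Collecting the three terms,

$$|\mathcal R(s)|\le C\gamma\Big(\sqrt\chi+\tau\sqrt{\psi(\tau)}+\sqrt{B(\tau)}+\|e^{-\tau H}m_1\|_2+\delta\Big).$$

The first claim follows from $\chi\le CL/\tau$, $\ \tau\sqrt{\psi(\tau)}\le\|e^{-\tau H/2}e_0\|$, and $B(\tau)\le C/\tau$. If $H\succeq hI$, each of the first four summands is at most $C\tau e^{-h\tau}$. ∎

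**Proof of Theorem 4.** Let $s$ be real, with $2\le s\le c_0\sqrt T/2$. Lemma A.3 applies throughout the closed disc of radius $s/2$ around $s$. On this disc,

$$|\mathcal R|\le C\frac sT\Big(\varepsilon(s/2)+\frac s{\sqrt T}\Big).$$

Cauchy's estimate gives the same bound for $s|\mathcal R'(s)|$. For real $x\ge0$ we have $|J'(x)|\le C\sqrt{\kappa(x)}$. Hence $|J(s)|+s|J'(s)|\le C\sqrt s\le Cs\,\varepsilon(s/2)$, so the terms involving $J$ are absorbed in the error. ∎

## Appendix B. Auxiliary Lower Bounds

Theorem 4 covers a window of strengths. We now exclude all others. In this appendix $s>0$ is real.

Let $\zeta_t=A_t\xi_t+X_t^\top z_t/d$. This is $g_t$ minus its conditional mean given the environment, so $\|\zeta_t\|_4\le2K$. Given the environment, the $\zeta_t$ are independent and centered. Therefore, in a non-degenerate problem,

$$\sigma^2\ge\mathbb E\|\zeta_t\|^2\ge\operatorname{Tr}(H^2\Sigma)+v_z\operatorname{Tr}(H)/d>0. \tag{8}$$

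Put $\nu=\|H^{1/2}\zeta_t\|_2>0$. If $H\succeq hI$, then $d<\infty$, and (8) bounds $\sigma$ and $\nu$ below in terms of $h$ and $v_z+\operatorname{Tr}\Sigma$.

**Lemma B.1.** In a non-degenerate problem, there are $c_2,T_1>0$ such that for $T\ge T_1$:

- (a) $\mathcal E_T(s)\ge B(s)/16-C(1+s^2)/T$ for $0<s\le c_0\sqrt T$.
- (b) $\mathcal E_T(s)\ge c_2\min(s/T,1)-C/T$ for all $s\ge1$.

If $H\succeq hI$, then $c_2$ and $T_1$ depend only on $K$ and on lower bounds for $h$ and $\nu$.

*Proof.* Let $\Omega=\{\|\bar R-I\|\le1/2\}$. This event depends only on the environment, and $\Pr(\Omega^c)\le16K^4/T^2$.

On $\Omega$, expression (4) is at least $\frac14\|H^{1/2}e_T\|^2-4\|\bar p\|^2$. Off $\Omega$, it is at least $-\frac1T\sum_t\mathcal L_t(w^\star)$, whose $L^2$ norm is at most $K$. By Cauchy–Schwarz,

$$\mathcal E_T(s)\ge\tfrac14\|\mathbf 1_\Omega H^{1/2}e_T\|_2^2-C/T. \tag{9}$$

Part (a) follows from (9), Lemma A.1, $\Pr(\Omega)\ge1/2$, and $\|H^{1/2}e_T\|^2\ge B(s)/2-\|H^{1/2}f_T\|^2$.

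For (b), let $S_k=P_TP_{T-1}\cdots P_k$. By (3), $e_T$ is a function of the environment plus $\eta\sum_kS_k\zeta_k$. Conditioning on the environment gives

$$\|\mathbf 1_\Omega H^{1/2}e_T\|_2^2\ge\eta^2\sum_{k=1}^T\|\mathbf 1_\Omega H^{1/2}S_k\zeta_k\|_2^2. \tag{10}$$

The $P_j$ are contractions with $\|I-P_j\|\le\eta\|A_j\|$, so $\|S_k-I\|\le\eta\sum_{j=k}^T\|A_j\|$. By Hölder's inequality,

$$\|\mathbf 1_\Omega H^{1/2}S_k\zeta_k\|_2\ge\nu-C\eta(T-k+1)-C/\sqrt T .$$

With this $C$, put $\eta_0=\min(1,\nu/(4C))$ and take $T\ge(4C/\nu)^2$.

*Case $1/T\le\eta\le\eta_0$.* Each of the last $\lfloor\eta_0/\eta\rfloor\le T$ indices contributes at least $\eta^2\nu^2/4$ to (10). The total is at least $\eta\eta_0\nu^2/8$.

*Case $\eta>\eta_0$.* Keep only $k=T$, for which $\eta S_T\zeta_T=(\lambda I+A_T)^{-1}\zeta_T$. Define

$$Y=\min\Big(1,\ \inf_{0<\lambda\le1/\eta_0}\big\|H^{1/2}(\lambda I+A_T)^{-1}\zeta_T\big\|\Big).$$

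The vector $\zeta_T$ lies in the finite-dimensional range of $A_T$, on which $A_T$ is invertible. The norm above therefore extends continuously to $\lambda\in[0,1/\eta_0]$. It is positive there whenever $\zeta_T\ne0$, so $\mathbb EY^2>0$. The law of $Y$ does not depend on $T$, and (10) is at least $\mathbb EY^2-\Pr(\Omega^c)$. Together with (9), the two cases prove (b).

If $H\succeq hI$, then

$$Y\ge\min\Big(1,\frac{\sqrt h\,\|\zeta_T\|}{1/\eta_0+\|A_T\|}\Big).$$

We have $\nu^2/K\le\|\zeta_T\|_2^2$ and $\|\zeta_T\|_4\le2K$. The Paley–Zygmund inequality for $\|\zeta_T\|^2$ and Markov's inequality for $\|A_T\|$ then bound $\mathbb EY^2$ below in terms of $K,h,\nu$. ∎

## Appendix C. Proofs for Sections 3.1 and 3.2

### C.1 Proof of Theorem 5: Optimal Regularization for Every Spectrum

By dominated convergence in the eigenbasis of $H$, both $sB(s)$ and $s^2\psi(s)$ tend to $0$ as $s\to\infty$.

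**Locating the minimizers.** Apply Theorem 4 at $s=x\sqrt T$, for a small fixed $x>0$. This gives $\limsup_T\sqrt T\inf\mathcal E_T\le Cx$. Since $x$ is arbitrary, $\inf\mathcal E_T\le o(T^{-1/2})$.

Take any sequence $s=s(T)$ with $\mathcal E_T(s)\le\inf\mathcal E_T+1/T$. Lemma B.1(b) gives $s=o(\sqrt T)$. Lemma B.1(a) then gives $B(s)\to0$. Since $B$ is positive and decreasing, $s\to\infty$.

For large $T$, all such near-minimizers therefore lie in $[2,c_0\sqrt T/2]$. By continuity, a minimizer exists. Every minimizer satisfies $s^\star\to\infty$ and $s^\star=o(\sqrt T)$. The latter is the claim $\lambda^\star/\sqrt T\to\infty$.

**The first-order condition.** Since $\mathcal E_T'(s^\star)=0$, Theorem 4 gives

$$\big|2T\psi(s^\star)-\sigma^2/2\big|\le C\big(\varepsilon(s^\star/2)+s^\star/\sqrt T\big)\to0 .$$

This is the stated rule, because $\|\nabla\mathcal L(w(s))\|^2=4\psi(s)$.

**The optimal value.** The convex function $\Phi(s)=B(s)+\sigma^2s/(2T)$ is minimized at $s_T$. We have $s_T\to\infty$ and $s_T^2/T=4s_T^2\psi(s_T)/\sigma^2\to0$. Theorem 4 thus gives $\mathcal E_T=(1+o(1))\Phi$ at both $s_T$ and $s^\star$. Hence

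$$(1-o(1))\Phi(s_T)\le(1-o(1))\Phi(s^\star)\le\mathcal E_T(s^\star)\le\mathcal E_T(s_T)\le(1+o(1))\Phi(s_T).\qquad∎$$

### C.2 Proof of Corollary 6: When the $T/\ln T$ Law Holds

We have $\psi(s)=\sum_i\omega_ih_i^2e^{-2sh_i}$. This is at most $K^4e^{-2\mu s}$ and at least any one summand, so $s^{-1}\ln\psi(s)\to-2\mu$. By Theorem 5, $\ln\psi(s^\star)=-\ln T+O(1)$. Therefore $\lambda^\star\ln T/T=\ln T/s^\star\to2\mu$.

(a) Only finitely many eigenvalues are at least $\mu$. Hence $\omega>0$ and $\psi(s)\sim\mu^2\omega e^{-2\mu s}$. Taking logarithms in $4T\psi(s^\star)\sim\sigma^2$ gives the formula for $\lambda^\star$. The optimal value follows from $s_T\sim\ln T/(2\mu)$ and $B(s_T)\le\psi(s_T)/\mu=O(1/T)$.

(b) Let $\Pi(x)=\sum_{h_i\le x}\omega_i$. The ratio $\Pi(x)/x^\beta$ is bounded on $(0,\infty)$. Integration by parts and dominated convergence give

$$\psi(s)=\frac1{(2s)^2}\int_0^\infty\Pi\Big(\frac y{2s}\Big)(y^2-2y)e^{-y}\,dy\sim\frac{C_0\beta\,\Gamma(\beta+2)}{(2s)^{\beta+2}} .$$

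Solving $4T\psi(s^\star)\sim\sigma^2$ gives the claim. ∎

### C.3 Proof of Theorem 7: Uniformity in the Dimension

In this proof, implied constants depend only on the quantities listed in the theorem. We have $\sigma\asymp1$ by (8), and

$$h^2\|e_0\|^2e^{-2Ks}\le\psi(s)\le K^4e^{-2hs},\qquad hB(s)\le\psi(s)\le KB(s).$$

It follows that $s_T\asymp\ln T$, $\ T^{-1/2}\lesssim e^{-hs_T}$, and $B(s_T)\lesssim1/T$. Theorem 4 gives $\mathcal E_T(s_T)\lesssim\ln T/T$.

Suppose $\mathcal E_T(s)\le\mathcal E_T(s_T)$. Lemma B.1(b) gives $s\lesssim\ln T$. Lemma B.1(a) then gives $B(s)\lesssim\ln^2T/T$, so $s\gtrsim\ln T$. Thus minimizers exist, and all satisfy $s^\star\asymp\ln T$.

For $s\asymp\ln T$, the quantity $\Delta(s)=s^2(e^{-hs}+T^{-1/2})$ is polynomially small in $T$. Apply the second bound of Lemma A.3 on the unit disc around $s$. Cauchy's estimates give $|\mathcal R'(s)|+|\mathcal R''(s)|\lesssim\Delta(s)/T$. Also $|J'(s)|+|J''(s)|\lesssim e^{-hs}$ and $B''\ge4h\psi$. Therefore

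$$T\mathcal E_T'(s)=\frac{\sigma^2}2-2T\psi(s)+O(\Delta(s)),\qquad T\mathcal E_T''(s)\ge4hT\psi(s)-O(\Delta(s)).$$

At a minimizer, the first relation gives $\psi(s^\star)/\psi(s_T)=1+O(\Delta(s^\star))$. Since $(\ln\psi)'\le-2h$, we get $|s^\star-s_T|\lesssim\Delta(s^\star)$. In particular, $|s^\star-s_T|\le1$ for large $T$. Hence

$$|s^\star-s_T|\lesssim\Delta(s_T)\lesssim s_T^2e^{-hs_T}.$$

Dividing by $s^\star$ gives the stated bound.

On $[s_T-1,s_T+1]$ we have $T\psi\gtrsim1$. By the second relation, $\mathcal E_T$ is strictly convex there, so the minimizer is unique. ∎

### C.4 Proof of Proposition 8: The Next Term in the Isotropic Law

Let $x$ have the limiting spectral law of $A_t$, a scaled Marchenko–Pastur law. It is bounded, with $\mathbb Ex=\mu$ and $\mathbb Ex^2=\mu v_x(1+\alpha)$. The limiting loss of Karpel et al. (2026a) is obtained by replacing $\mathbb EP_t^2$, $\mathbb EP_t$ and $\eta^2\mathbb E[P_tA_tP_t]$ with $aI$, $bI$ and $cI$, where

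$$a=\mathbb E(1+\eta x)^{-2},\qquad b=\mathbb E(1+\eta x)^{-1},\qquad c=\eta^2\,\mathbb E\big[x(1+\eta x)^{-2}\big].$$

In their model, (3) reads $e_t=P_te_{t-1}+(I-P_t)\xi_t+\eta P_tX_t^\top z_t/d$. The three summands are uncorrelated, so

$$\mathbb E\|e_t\|^2=a\,\mathbb E\|e_{t-1}\|^2+(1-2b+a)\operatorname{Tr}\Sigma+v_zc,\qquad\mathbb E[e_T^\top\xi_i]=b^{T-i}(1-b)\operatorname{Tr}\Sigma .$$

Their loss $\frac1T\sum_i\mathbb E\|e_T-\xi_i\|^2$ therefore equals

$$\operatorname{Tr}\Sigma+a^T\|w^\star\|^2+(1-a^T)F+2\operatorname{Tr}\Sigma\,\frac{b^T-1}T,\qquad F=\frac{v_zc+(1-2b+a)\operatorname{Tr}\Sigma}{1-a}. \tag{11}$$

(Their i.i.d. corollary prints $2b^T-1$ in place of $b^T-1$. Formula (11) agrees with their general theorem, and with the required limit $\|w^\star\|^2+\operatorname{Tr}\Sigma$ as $\lambda\to\infty$. The difference does not affect (1).)

Now take $n=d=1$ and $X_t=\sqrt{x_t}$, with $x_t$ i.i.d. copies of $x$. Set $H_t=\mu$ and $\bar w_t=\|w^\star\|$. Let $\xi_t=\pm\sqrt{\operatorname{Tr}\Sigma}$ and $z_t=\pm\sqrt{v_z}$, with independent fair signs.

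For this instance the computation above is exact, so $\mathbb E[G_T]$ is $\mu$ times (11). The instance falls under Proposition 3(a) and has $\sigma^2=\mu V$. Theorem 7 gives uniqueness, and Corollary 6(a) gives

$$y\triangleq\sqrt T\,e^{-\mu s^\star}\longrightarrow y_0\triangleq\sqrt{V/(4\mu\|w^\star\|^2)} .$$

The functions $a,b,F$ are analytic at $\eta=0$, with

$$a=1-2\mu\eta+O(\eta^2),\qquad b=1-\mu\eta+O(\eta^2),\qquad F=V\eta/2+O(\eta^2).$$

At the optimum, the derivative of (11) in $\eta$ vanishes:

$$Ta^{T-1}a'\,(\|w^\star\|^2-F)+(1-a^T)F'+2\operatorname{Tr}\Sigma\;b^{T-1}b'=0 .$$

Here $\eta=O(\ln T/T)$. Hence $Ta^{T-1}=y^2+O(\ln^2T/T)$ and $\sqrt T\,b^{T-1}=y+O(\ln^2T/T)$. Substituting,

$$y^2=y_0^2-\frac{y\operatorname{Tr}\Sigma}{\|w^\star\|^2\sqrt T}+O\Big(\frac{\ln^2T}T\Big).$$

Thus $y=y_0+O(T^{-1/2})$, and we may replace $y$ by $y_0$ on the right. Finally,

$$2\mu s^\star=\ln\frac T{y^2}=\ln\frac T{y_0^2}+\frac{\operatorname{Tr}\Sigma}{\|w^\star\|^2y_0\sqrt T}+O\Big(\frac{\ln^2T}T\Big),$$

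which is the claim. ∎

### C.5 Proof of Corollary 9: Weighted Regularization

Substitute $w\mapsto W^{1/2}w$ and $X_t\mapsto X_tW^{-1/2}$. This turns the weighted scheme into Scheme 1 and preserves all losses. It replaces $H$ by $W^{-1/2}HW^{-1/2}$ and $m_t$ by $W^{-1/2}m_t$. It changes $R_t$ and $p_t$ only by a fixed orthogonal map. The assumptions therefore persist, with a new $K$.

For $w_0$ outside a proper affine subspace, the new initial error has a component in the lowest eigenspace. Corollary 6(a) then gives the limit. Since $H\succeq\mu_WW$, we have $W^{-1}\succeq\mu_WH^{-1}$, with equality when $W\propto H$. Taking the trace against $\Xi$ finishes the proof. ∎

## Appendix D. Proof of Proposition 3: Covered Streams

Let $\mathcal F_t$ be generated by all variables up to time $t$.

**(a)** Take $U_t=0$ and $u_t=\tilde u_t=0$. The moment bounds follow from Hölder's and Jensen's inequalities. The bound on $\mathbb ED_t^2$ holds because $H\succ0$. Condition (iii) follows from (2) in the Frobenius norm.

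**(b)** Let $\mathcal P$ be the transition matrix and $\pi$ the stationary law. Let $Y_t$ be any of $A_t-H$, $g_t$, $p_t$ or $\mathbf 1\{\theta_t=\theta\}-\pi_\theta$. Then $\mathbb E[Y_t\mid\mathcal F_{t-1},\theta_t]=f(\theta_t)$ for a $\pi$-centered function $f$.

By irreducibility, $I-\mathcal P$ is invertible on centered functions. So there is $\hat f$ with $\hat f-\mathcal P\hat f=f$, and its values are linear combinations of the values of $f$. With $Z_t=\mathcal P\hat f(\theta_t)$,

$$Y_t+Z_t-Z_{t-1}=\big[Y_t-f(\theta_t)\big]+\big[\hat f(\theta_t)-\mathcal P\hat f(\theta_{t-1})\big].$$

Both brackets are martingale differences, which proves Assumption 1 with bounded $U_t,u_t,\tilde u_t$. The brackets are orthogonal, and the second vanishes when transitions are deterministic. For $Y_t=g_t$, this is the splitting of $\sigma^2$ used in Section 4.

Let $H^\theta$ be the value of $H_t$ in state $\theta$. Since $H^\theta\preceq H/\pi_\theta$, we can write $H^\theta=H^{1/2}R^\theta H^{1/2}$ with $\|R^\theta\|\le1/\pi_\theta$. Also, $(H^\theta)^2$ is at most a constant multiple of $H$. The same holds for $\mathbb E[A_t^2\mid\mathcal F_{t-1}]$, by hypothesis if $d=\infty$ and because $H\succ0$ otherwise.

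The operator $D_t$ is $A_t$ plus a linear combination of the $H^\theta$ with bounded coefficients. The inequality $(\sum_{i\le k}Y_i)^2\preceq k\sum_{i\le k}Y_i^2$ for symmetric operators now gives the last bound in (i).

For (iii), write $\bar R-I=\sum_\theta(\hat\pi_\theta-\pi_\theta)R^\theta$, where $\hat\pi_\theta$ is the empirical frequency of $\theta$. The decomposition above and (2) give $\|\hat\pi_\theta-\pi_\theta\|_4=O(T^{-1/2})$. The remaining bounds follow from the moment hypotheses and the independence of $\xi_t,z_t$ from $X_t$.

**(c)** Here $H=(n/d)\Sigma_x$ and $R_t=I$. With $\phi_t=\bar w_t-w^\star$, take

$$U_t=0,\qquad u_t=\frac\varrho{1-\varrho}H\phi_t,\qquad\tilde u_t=\frac\varrho{1-\varrho}H^{1/2}\phi_t .$$

Then $D_t=A_t-H$, and

$$\tilde m_t=H^{1/2}\Big(\xi_t+\frac{\phi_t-\varrho\phi_{t-1}}{1-\varrho}\Big),\qquad m_t=\frac{X_t^\top z_t}d+D_t(\phi_t+\xi_t)+H^{1/2}\tilde m_t$$

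are martingale differences. Gaussian fourth moments give

$$\mathbb ED_t^2=\frac{H^2+H\operatorname{Tr}H}n\preceq2\|\Sigma_x\|H .$$

The other moment bounds follow from the standard estimate $\Pr(\|Z\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ for an $n\times d$ standard Gaussian matrix $Z$, together with $\|X_t^\top z_t\|/d\le\|A_t\|^{1/2}\|z_t\|/\sqrt d$.

The three summands of $m_t$ are uncorrelated, and $\phi_t-\varrho\phi_{t-1}$ has covariance $(1-\varrho^2)\Sigma'$. Adding their second moments gives the formula for $\sigma^2$. ∎
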